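# A Short Proof of Optimal Regret for Contextual Preference Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit contextual preference bandits, where a learner is shown $K$ arms in $\mathbb R^d$ in each of $T$ rounds and observes only a noisy winner among the arms it plays. The main theorem of Saha (2021) is that pairwise comparisons suffice for $\tilde O(\sqrt{dT})$ regret. Its proof rests on a random-matrix bound and a finite-sample normality theorem for the maximum likelihood estimator (MLE). We give a short, self-contained proof that uses neither. Arms that survive elimination are nearly tied, and the sigmoid is nearly linear at a tie, so one contraction inequality reduces the estimation problem to ridge regression. The resulting simplified algorithm satisfies the original regret inequality, constants included, with no warm-up phase and no eigenvalue assumption. The guarantee extends to subsets of up to $q$ arms, and we include the matching lower bound for completeness.

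## 1 Introduction

In many sequential decision problems it is easier to learn which of two items is better than to measure either one. Saha [14] studied such feedback when scores are linear in $d$-dimensional features and the $K$ available items change every round. The central result, Theorem 5 of [14], is a high-probability regret bound of order $\sqrt{dT}$, up to logarithms of $K$, $T$ and the confidence parameter.

This rate calls for confidence intervals free of the usual factor $\sqrt d$. For linear feedback, they follow from Hoeffding's inequality and the stagewise elimination scheme of Auer [2]. For preference feedback, the estimator is nonlinear in the noise. Existing proofs linearize it at the unknown parameter or at a pilot estimate, and most of their work goes into justifying that step. We linearize at score difference zero, which does not have to be estimated. Our contributions are as follows.

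1. We show that a bias-corrected ridge estimator has almost the same error as ridge regression in a linear model, provided the compared arms are nearly tied (Lem. 1). The argument is deterministic and takes a few lines.
2. We deduce regret $O\big(\sqrt{dT\log(TK/\delta)\log T}+d^2\log T\big)$ (Thm. 3). Beyond linear algebra and elementary probability, the proof uses only Hoeffding's lemma and the contraction mapping principle.
3. We check that this implies the inequality of [14, Thm. 5] for all values of its parameters (Cor. 6). The subsetwise guarantee follows at once (Cor. 8).

**Related Works.** The closest proofs are those of Saha [14] and of Bengs et al. [5], who treat more general comparison models. Both combine Auer's scheme with a random warm-up and the MLE, following Li et al. [12]. Jun et al. [11] sharpened the underlying MLE bound using self-concordance, Bernstein's inequality and a covering argument, under a burn-in condition. Bae and Lee [3] recently removed the warm-up for logistic bandits by splitting each stage into a pilot sample and a correction sample. Zhang et al. [16] obtain a $\sqrt{dT}$ leading term for multinomial-logit assortments. The last three results concern problems whose relevant logits need not be near zero, and our argument does not replace them there. The table compares the ingredients.

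| | Saha [14] | Bae and Lee [3] | This paper |
|---|---|---|---|
| Linearize at | true parameter | pilot estimate | zero |
| Preparation | warm-up, eigenvalue bound [15] | pilot sample, self-normalized bound [1] | none |
| Nonlinear error | MLE normality [12, Thm. 1] | remainder of a Newton step | one contraction |
| Data per stage | own sample and shared warm-up | two samples | one sample |

Several of our ingredients are borrowed. The stages and their independence argument come from [2, 7], the determinant count is standard [1], and geometric summation over stages appears in [13]. Regularization replaced the warm-up for duels in [9]. The works [4, 8] use the fact that good duels are near ties to remove the sigmoid's minimum slope from $d\sqrt T$ bounds. Our fixed-point map is a clipped, regularized form of the fixed-Hessian iteration of [6], and the Gaussian averaging in Lem. 2 is as in [10]. To our knowledge, the new step is to use near ties to obtain a contraction whose ratio vanishes along the stages, and thereby to dispense with MLE theory.

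## 2 Preliminaries and Problem Formulation

**Notations.** Write $[n]=\{1,\dots,n\}$, $\|x\|_V=\sqrt{x^\top Vx}$ and $\sigma(u)=1/(1+e^{-u})$. Unmarked norms are Euclidean or operator norms. Logarithms are natural, and scalar functions act on vectors entrywise. *Hoeffding's lemma* states that if $X$ takes values in an interval of length $c$, then $\mathbf E e^{X}\le e^{\mathbf EX+c^2/8}$.

### 2.1 Problem Setup

In round $t\in[T]$ the learner sees a list $\mathcal S_t$ of $K\ge2$ arms in the unit ball of $\mathbb R^d$. The score of arm $x$ is $x^\top\theta^*$, where $\theta^*$ is unknown and $\|\theta^*\|\le1$. We allow any sequence $\mathcal S_1,\dots,\mathcal S_T$ fixed in advance. By conditioning, this covers the i.i.d. contexts of [14].

**Feedback Model.** The learner plays a nonempty collection $\mathcal X_t$ of at most $q$ arms from $\mathcal S_t$. Arm $x\in\mathcal X_t$ wins with probability proportional to $e^{x^\top\theta^*}$. In a duel $(x,y)$, where $x=y$ is allowed, $x$ therefore wins with probability $\sigma((x-y)^\top\theta^*)$.

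**Objective.** With $x_t^*$ a best arm of $\mathcal S_t$, the regret is
$$R_T=\sum_{t=1}^T\frac1{|\mathcal X_t|}\sum_{x\in\mathcal X_t}(x_t^*-x)^\top\theta^*.$$
Throughout, fix $\delta\in(0,1)$ and put
$$\ell=\log\frac{3TK}{\delta},\qquad L=\log\Big(1+\frac{4T}{d}\Big).$$
Note that $\ell\ge\log 6$, $L\le\ell$ and $dL\ge1$.

## 3 Dueling Feedback ($q=2$): Algorithm and Analysis

Record the outcome of a duel $(x,y)$ as $o=2$ if $x$ wins and $o=-2$ otherwise. With $u=(x-y)^\top\theta^*$,
$$\mathbf E[o]=2\tanh(u/2)=u-b(u),\qquad\text{where } b(u):=u-2\tanh(u/2).$$
A duel is thus a linear measurement with a bias $b$, and $b'(u)=\tanh^2(u/2)$ is small near a tie. Let $b_r(u)$ be the value of $b$ at the point of $[-r,r]$ nearest to $u$. Then $b_r=b$ on $[-r,r]$, and $b_r$ is $\tanh^2(r/2)$-Lipschitz on all of $\mathbb R$.

### 3.1 Algorithm: Stagewise-Ridge-Duel

**Main Idea.** A *record* of $n\ge0$ duels is a pair $(Z,\mathbf o)$. The rows of $Z\in\mathbb R^{n\times d}$ are the differences $(x-y)^\top$, and $\mathbf o\in\mathbb R^n$ lists the outcomes. Given a radius $r$, we add back the bias and run ridge regression. That is, the estimate $\hat\theta$ is the fixed point of
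$$F(\theta)=V^{-1}Z^\top\big(\mathbf o+b_r(Z\theta)\big),\qquad V=I+Z^\top Z. \tag{1}$$

Stage $s$ receives arms whose scores are within $r_s$ of the best. It either plays a pair about which it is uncertain, or eliminates arms so as to halve the radius. The parameters are
$$r_s=2^{1-s},\qquad \eta_s=16\sqrt\ell+r_s^2\sqrt d,\qquad \gamma=132\sqrt{d\ell L/T},$$
and $S=\min\{s\ge0:r_s\le\gamma\}$. Since $r_T\le\gamma$, we have $S\le T$. The width $\eta_s$ does contain $\sqrt d$, but the factor $r_s^2$ makes its cost summable over the stages.

**Algorithm 1: Stagewise-Ridge-Duel**

Each stage $s<S$ keeps its own record $(Z_s,\mathbf o_s)$, initially empty, with $V_s=I+Z_s^\top Z_s$. In round $t$:

1. Set $\mathcal G\leftarrow\mathcal S_t$.
2. For $s=0,\dots,S-1$:
   - **(a)** If some $x,y\in\mathcal G$ satisfy $\eta_s\|x-y\|_{V_s^{-1}}>r_s/4$, play the first such pair in index order and append it to record $s$. The round *ends at stage $s$*.
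   - **(b)** Otherwise, compute $\hat\theta$ from record $s$ with radius $r_s$, and set
   $$\mathcal G\leftarrow\{x\in\mathcal G:\ (y-x)^\top\hat\theta\le r_s/4\ \text{ for all }y\in\mathcal G\}.$$
3. If no pair was played, play $(x,x)$ for the first $x\in\mathcal G$. The round *ends at stage $S$*.

Step (b) keeps every maximizer of $x^\top\hat\theta$, so $\mathcal G$ is never empty.

**Analysis.** For a record $(Z,\mathbf o)$, define
$$\varepsilon=\mathbf o-2\tanh(Z\theta^*/2),\qquad \xi=V^{-1}(Z^\top\varepsilon-\theta^*).$$
Here $\varepsilon$ is the noise, and $\xi$ is the error ridge regression would make on the linear data $Z\theta^*+\varepsilon$. The first lemma compares the actual error with $\xi$, and the second bounds $\xi$. All lemmas are proved in full in Appendix A.

**Lemma 1 (Reduction to Ridge Regression).** *For every record and every $r>0$, the map (1) is a contraction in $\|\cdot\|_V$, so it has a unique fixed point $\hat\theta$. If all entries of $Z\theta^*$ lie in $[-r,r]$, then*
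$$\|\hat\theta-\theta^*-\xi\|_V\le\sinh^2(r/2)\,\|\xi\|_V.$$

**Lemma 2 (Concentration of the Ridge Error).** *Let $\beta=1+\sqrt{32\ell}$. With probability at least $1-\delta$, for all $t\in[T]$, all $s<S$ and all differences $z$ of two arms of $\mathcal S_t$, record $s$ at the start of round $t$ satisfies*
$$|z^\top\xi|\le\beta\|z\|_{V^{-1}}\qquad\text{and}\qquad\|\xi\|_V\le\beta+\sqrt{6d}.$$

**Theorem 3 (Regret Bound of Stagewise-Ridge-Duel).** *With probability at least $1-\delta$, Alg. 1 satisfies*
$$R_T\le264\sqrt{dT\ell L}+311\,d^2L.$$

*Proof.* Lem. 1 and 2 bound the cost of a round that ends at stage $s$.

**Lemma 4 (Survivors Are Nearly Optimal).** *On the event of Lem. 2, whenever round $t$ enters stage $s\le S$, the set $\mathcal G$ contains $x_t^*$, and $(x_t^*-x)^\top\theta^*\le r_s$ for all $x\in\mathcal G$.*

A determinant count bounds the number of such rounds.

**Lemma 5 (Stage Sizes).** *The number $n_s$ of rounds ending at stage $s<S$ is at most $17\,dL\,\eta_s^2/r_s^2$.*

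By Lem. 4, a round ending at stage $s$ has regret at most $r_s$. Using $r_S\le\gamma$, Lem. 5 and $\eta_s^2\le2(256\ell+dr_s^4)$, we get
$$R_T\le T\gamma+\sum_{s<S}n_sr_s\le T\gamma+34\,dL\sum_{s<S}\Big(\frac{256\,\ell}{r_s}+d\,r_s^3\Big).$$
Both sums are geometric. Since $r_s>\gamma$ for $s<S$, we have $\sum_{s<S}1/r_s\le2/\gamma$. Also $\sum_{s\ge0}r_s^3=64/7$. As $34\cdot512\le132^2$,
$$R_T\le T\gamma+\frac{132^2\,d\ell L}{\gamma}+311\,d^2L=264\sqrt{dT\ell L}+311\,d^2L.\qquad\square$$

### 3.2 Recovering the Original Bound

Suppose the arms are drawn i.i.d. from a distribution $\mathcal P$. The bound in [14] is stated in terms of
$$B=\mathbf E_{x,y\overset{iid}{\sim}\mathcal P}\big[(x-y)(x-y)^\top\big],\qquad \kappa=\inf_{\|z\|\le2,\ \|\theta-\theta^*\|\le1}\sigma'(z^\top\theta),\qquad \eta=\frac{3}{2\kappa}\sqrt{2\ell},$$
and, for universal constants $C_1,C_2>0$,
$$t_0=2\Big(\frac{C_1\sqrt d+C_2\sqrt{\log(2/\delta)}}{\lambda_{\min}(B)}\Big)^2+\frac{32\,(d^2+\log(3/\delta))}{\kappa^4\lambda_{\min}(B)}.$$

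**Corollary 6 (The Guarantee of [14, Thm. 5]).** *With probability at least $1-\delta$, Alg. 1 satisfies*
$$R_T\le t_0+4\eta\sqrt{2d\log\Big(\frac{4t_0T}{d}\Big)}\sqrt{T\log T}+2\sqrt T. \tag{2}$$

*Proof.* Some unit vector $\theta$ lies within distance $1$ of $\theta^*$. Taking $z=2\theta$ gives $\kappa\le\sigma'(2)<1/9$. Also $\lambda_{\min}(B)\le\operatorname{tr}(B)/d\le2/d$. Hence $t_0\ge16\cdot9^4d^3>10^5d^3$.

If $2T\le t_0$, then (2) follows from $R_T\le2T$. Otherwise $T>5\cdot10^4d^3$, and $L\le\ell$ gives
$$311\,d^2L\le311\sqrt{d^3/T}\,\sqrt{dT\ell L}\le2\sqrt{dT\ell L}.$$
Thm. 3 then yields $R_T\le266\sqrt{dT\ell L}$. Since $\log T\ge9$ and $\log(4t_0T/d)\ge L$, the middle term of (2) is
$$\frac{12}{\kappa}\sqrt{dT\ell\,\log(4t_0T/d)\,\log T}\ \ge\ 324\sqrt{dT\ell L}.\qquad\square$$

**Remark 1 (The Change of Algorithm).** We prove (2) for Alg. 1 and make no claim about the unmodified Algorithm 3 of [14]. That algorithm puts the same warm-up outcomes in every stage. Through earlier eliminations, these outcomes affect which later duels enter a stage, a dependence that the proof of [14, Lem. 14] does not address. Jun et al. [11] identified a dependence problem in the corresponding scheme of [12] and also changed the algorithm to repair it. Our records are disjoint, so the problem does not arise.

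## 4 Lower Bound

For completeness, we give the lower bound of [14, Thms. 10 and 11] for all $q$ at once. It is not used above. The proof, in Appendix B, is the standard Assouad argument on the block construction of [7].

**Theorem 7 (Regret Lower Bound).** *Let $d\ge2$, $2\le q\le K$ and $T\ge d^2$. There is a fixed context sequence on which every learner has $\mathbf E[R_T]\ge\sqrt{dT}/10$ for some $\theta^*$ with $\|\theta^*\|\le1$.*

Thm. 3 also holds for fixed context sequences, so the two bounds match up to logarithms once $T\ge d^3$.

## 5 Analysis for General Subsetwise Feedback

The subsetwise algorithm of [14] plays sets of up to $q$ arms, pairs included. In that protocol no further algorithm is needed.

**Corollary 8 (Subsetwise Regret Bound).** *For every $2\le q\le K$, the bounds of Thm. 3 and Cor. 6 are attainable with $q$-subsetwise feedback.*

*Proof.* Every play of Alg. 1 is legal and has the same feedback law and regret as before. $\square$

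This gives the rate of [14, Thm. 12], which is the pairwise rate with additional factors of $q$ inside the logarithms.

## 6 Conclusion and Future Scopes

In preference bandits, elimination moves the comparisons toward a known point of the link function. Linearizing there reduces the nonlinear part of the $\tilde O(\sqrt{dT})$ theorem to one contraction inequality. Our argument pays an additive $d^2L$ for the first few stages, and we do not know whether this term can be removed. It would also be interesting to extend the argument to unknown link functions.

## A Appendix for Sec. 3

### A.1 Proof of Lem. 1

Let $\rho=\tanh^2(r/2)<1$. Since $Z^\top Z\preceq V$, we have $\|V^{-1/2}Z^\top\|\le1$, and so
$$\|F(\theta)-F(\theta')\|_V\le\|b_r(Z\theta)-b_r(Z\theta')\|\le\rho\|Z(\theta-\theta')\|\le\rho\|\theta-\theta'\|_V.$$
Thus $F$ is a contraction. If the entries of $Z\theta^*$ lie in $[-r,r]$, then $\mathbf o+b_r(Z\theta^*)=Z\theta^*+\varepsilon$, which gives $F(\theta^*)=\theta^*+\xi$. Therefore $D:=\|\hat\theta-\theta^*-\xi\|_V$ satisfies
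$$D=\|F(\hat\theta)-F(\theta^*)\|_V\le\rho\|\hat\theta-\theta^*\|_V\le\rho\,(D+\|\xi\|_V).$$
Rearrange and use $\rho/(1-\rho)=\sinh^2(r/2)$. $\square$

### A.2 Proof of Lem. 2

**Independence.** Take independent uniform variables $U_{\tau,s}\in[0,1]$ for $\tau\in[T]$ and $0\le s\le S$. When round $\tau$ ends at stage $s$ with duel $(x,y)$, let $x$ win if $U_{\tau,s}\le\sigma((x-y)^\top\theta^*)$. The stage and the duel are determined by earlier rounds, so this generates feedback with the correct law.

Fix $t$ and $s<S$, and condition on all $U_{\tau,s'}$ with $s'<s$. The stages below $s$ read only their own records, so their entire evolution is now fixed. In particular, the rounds that enter stage $s$ are fixed, as are the sets $\mathcal G$ they bring. Test (a) reads $Z_s$ but not $\mathbf o_s$. By induction on time, the rounds and pairs recorded at stage $s$ are also fixed. Their outcomes use the variables $U_{\tau,s}$, on which we have not conditioned.

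Hence, for record $s$ at the start of round $t$, the matrix $Z$ is deterministic. The entries of $\varepsilon$ are independent and centered, and each lies in an interval of length $4$. Hoeffding's lemma gives $\mathbf Ee^{a^\top\varepsilon}\le e^{2\|a\|^2}$ for every fixed vector $a$.

**Tail bound.** Let $M$ be a fixed matrix with $k$ rows and $\|M\|\le1$, and let $g\sim N(0,I_k)$ be independent of $\varepsilon$. Then
$$\mathbf Ee^{\|M\varepsilon\|^2/16}=\mathbf Ee^{g^\top M\varepsilon/\sqrt8}\le\mathbf Ee^{\|g\|^2/4}=2^{k/2}.$$
By Markov's inequality, $\Pr(\|M\varepsilon\|^2>v)\le2^{k/2}e^{-v/16}$. We apply this in two ways:

- For each nonzero difference $z$, take $M=z^\top V^{-1}Z^\top/\|z\|_{V^{-1}}$, $k=1$ and $v=32\ell$.
- Take $M=V^{-1/2}Z^\top$, $k=d$ and $v=32\ell+6d$.

Each application fails with probability at most $\sqrt2e^{-2\ell}$, conditionally and hence unconditionally. Over all $t$ and $s$ there are at most $T^2K^2$ applications, so the total failure probability is at most $\sqrt2\,\delta^2/9\le\delta$. When none fails,
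$$|z^\top V^{-1}Z^\top\varepsilon|\le\sqrt{32\ell}\,\|z\|_{V^{-1}},\qquad\|V^{-1}Z^\top\varepsilon\|_V\le\sqrt{32\ell}+\sqrt{6d}.$$
The remaining part of $\xi$ satisfies $\|V^{-1}\theta^*\|_V\le\|\theta^*\|\le1$. Both claims follow by the triangle and Cauchy–Schwarz inequalities. $\square$

### A.3 Proof of Lem. 4

We use induction on $s$, for all rounds at once. The case $s=0$ holds because $r_0=2$.

Assume the claim for some $s<S$. Both arms of every duel recorded at stage $s$ then have scores between their round's best score minus $r_s$ and that best score. So the entries of $Z_s\theta^*$ lie in $[-r_s,r_s]$, and Lem. 1 applies.

Suppose round $t$ executes step (b) at stage $s$, and let $z$ be a difference of two arms of $\mathcal G$. By Lem. 1 and 2,
$$
\begin{aligned}
|z^\top(\hat\theta-\theta^*)|&\le|z^\top\xi|+\|z\|_{V_s^{-1}}\sinh^2(r_s/2)\,\|\xi\|_{V_s}\\
&\le\big(\beta\cosh^2(r_s/2)+\sqrt{6d}\,\sinh^2(r_s/2)\big)\|z\|_{V_s^{-1}}\\
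&\le\eta_s\|z\|_{V_s^{-1}}\ \le\ r_s/4.
\end{aligned}
$$
The third inequality uses $\beta\le6.5\sqrt\ell$, together with $\cosh^2(r/2)\le2.4$ and $\sinh^2(r/2)\le0.35r^2$ for $0\le r\le2$. The last holds because test (a) found no pair.

For every $y\in\mathcal G$, it follows that $(y-x_t^*)^\top\hat\theta\le(y-x_t^*)^\top\theta^*+r_s/4\le r_s/4$. So $x_t^*$ survives. Any survivor $x$ satisfies
$$(x_t^*-x)^\top\theta^*\le(x_t^*-x)^\top\hat\theta+r_s/4\le r_s/2=r_{s+1}.\qquad\square$$

### A.4 Proof of Lem. 5

Let $w=r_s/(4\eta_s)$. Appending a row $z^\top$ multiplies $\det V_s$ by $1+\|z\|_{V_s^{-1}}^2$, which exceeds $1+w^2$ by test (a). Since $\operatorname{tr}V_s\le d+4T$, the AM–GM inequality gives $\log\det V_s\le dL$ at all times. Using $\log(1+a)\ge a/(1+a)$ and $\eta_s\ge r_s$,
$$n_s\le\frac{dL}{\log(1+w^2)}\le dL\,(1+w^{-2})\le17\,dL\,\frac{\eta_s^2}{r_s^2}.\qquad\square$$

## B Appendix for Sec. 4

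### B.1 Proof of Thm. 7

Put $m=\lfloor d/2\rfloor$, $n=\lceil T/m\rceil$ and $\Delta=n^{-1/2}$. Partition the rounds into blocks $I_1,\dots,I_m$ of size at most $n$. In block $j$, every arm equals one of the basis vectors $\mathbf e_{2j-1},\mathbf e_{2j}$, and both occur. For $v\in\{0,1\}^m$, let $\theta^v=\Delta\sum_j\mathbf e_{2j-v_j}$. Then $\|\theta^v\|^2=m/n\le1$.

Let $v$ and $v'$ differ only in coordinate $j$. For a given play, let $p$ and $p'$ be the laws of the winner under $\theta^v$ and $\theta^{v'}$. These laws agree outside block $j$. Inside it, $X=\log(p'/p)$ takes values in an interval of length $2\Delta$. Hoeffding's lemma gives
$$1=\mathbf E_pe^X\le e^{-\mathrm{KL}(p\|p')+\Delta^2/2},$$
so $\mathrm{KL}(p\|p')\le\Delta^2/2$. By the chain rule, the two laws of the full history have divergence at most $n\Delta^2/2=1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$.

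Let $N\in[0,|I_j|]$ be the sum, over the rounds of block $j$, of the fraction of played arms that are suboptimal under $\theta^v$. The regret in this block is $\Delta N$ under $\theta^v$ and $\Delta(|I_j|-N)$ under $\theta^{v'}$. The two expectations sum to
$$\Delta\big(|I_j|+\mathbf E_vN-\mathbf E_{v'}N\big)\ge\Delta|I_j|/2.$$
Averaging over $v$ and summing over $j$ shows that some $v$ has $\mathbf E_v[R_T]\ge\Delta T/4$. Finally, $n\le2T/m$ and $m\ge d/3$ give
$$\Delta T/4\ge\tfrac14\sqrt{dT/6}\ge\sqrt{dT}/10.\qquad\square$$
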